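# Linear Models of Convex Efficient Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how faithfully the efficient set of a convex problem with $p$ criteria can be reproduced by a linear problem with $p$ criteria and any number of variables and constraints. We first give a convex problem with eight criteria whose pattern of efficiency, with respect to the subsets of the criteria, occurs in no linear problem.

We then turn to approximation. For $1\le k\le p-1$, we show that every semialgebraic convex problem with a $k$-dimensional efficient frontier is a limit of linear problems with frontiers of dimension at most $k$ if and only if $k\in\{1,p-2,p-1\}$. For frontiers with a smooth nondegenerate parametrization, we characterize the existence of such an approximation by a pointwise semidefinite system, and show that dimension $k(k+1)/2$ always suffices.

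**Key words:** Multicriteria optimization, efficient set, polyhedral approximation, degenerate Pareto frontier, tensor product of cones.

## 1 Introduction

Criteria met in practice, such as risk or utility, are seldom linear. Many methods for choosing among efficient solutions nevertheless require a linear problem. The face enumeration outlined by Kuno [9] is one of them. The usual remedy is to replace the convex problem with a large linear one. For a single criterion this is harmless, because the answer is one number. For several criteria the answer is a set, which has a dimension and which records the groups of criteria in conflict at each of its points. One would expect a sufficiently fine and well designed linear model to retain this structure.

In this paper, we show that the expectation is wrong, and we determine when the dimension can be retained. The linear model has the same number $p$ of criteria as the convex problem, but its size is unrestricted. Our results are as follows.

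* For every $p\ge 8$, there is a convex problem in which the efficient sets of the subproblems overlap in a way that is impossible for linear problems (Theorem 4.3 and Corollary 4.4). No closeness of the model is assumed here.
* A $k$-dimensional frontier that is regular, in the sense of Definition 3.3, can be approximated by linear frontiers of dimension at most $k$ exactly when its curvature satisfies a separability condition (Theorem 6.2). Every regular frontier can be approximated in dimension $k(k+1)/2$, however large $p$ is (Theorem 6.3).
* Among semialgebraic convex problems, a frontier dimension $k\ge1$ can always be retained if and only if $k\in\{1,p-2,p-1\}$ (Theorem 7.4). The first failure is therefore a surface with five criteria. Every sufficiently accurate linear model of it has an efficient face of dimension at least three.

Sections 2 and 3 contain the definitions and discuss earlier work. Section 4 treats the problem with eight criteria. We derive the obstruction to approximation in Section 5, construct linear models in Section 6, and classify the pairs $(k,p)$ in Section 7. Section 8 lists the questions that remain open.

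## 2 Multicriteria convex optimization

Let us consider the problem

$$\left|\begin{array}{ll}\text{“maximize”}&(f_1(x),\dots,f_p(x))\\ \text{subject to}&x\in F,\end{array}\right.\tag{1}$$

where $F\subset\mathbb R^n$ is nonempty, compact and convex, and each $f_i$ is continuous and concave. We call (1) *linear* if $F$ is a polytope and each $f_i$ is affine. Inequalities between vectors are componentwise, and $e$ is the all-ones vector.

**Definition 2.1.** The *outcome set* of (1) is the closed convex set $D=f(F)-\mathbb R^p_+$. Its *frontier* is the set $X$ of maximal points of $D$, that is, the image of the efficient set under $f$.

The frontier is bounded, and $D=X-\mathbb R^p_+$. Every set $Y-\mathbb R^p_+$ with $Y$ nonempty, compact and convex is an outcome set, since we can take $F=Y$ and use the coordinates as criteria. An outcome set belongs to some linear problem if and only if it is a polyhedron. We call (1) *semialgebraic* if $D$ is a semialgebraic set.

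Let $\Lambda=\{\lambda\ge0\mid e\cdot\lambda=1\}$. A weight $\lambda$ *supports* $D$ at $y$ if $y$ maximizes $\lambda\cdot y$ over $D$. Each boundary point of $D$ is supported by some $\lambda\in\Lambda$, and a point supported by a positive weight lies in $X$. If $D$ is a polyhedron, then $X$ is the union of the faces exposed by positive weights [15].

The following lemma says that a positive weight which can be improved at all can be improved at a linear rate within the frontier.

**Lemma 2.1.** *Suppose that $\lambda>0$ does not support $D$ at $y\in X$. Then there are $c>0$ and points $y^t\in X\setminus\{y\}$ tending to $y$ such that $\lambda\cdot(y^t-y)\ge c|y^t-y|$.*

*Proof.* Take $z\in D$ with $\lambda\cdot(z-y)>0$. For $t\in(0,1)$, there is $r^t\ge0$ such that $y^t=y+t(z-y)+r^t\in X$. As $t\to0$, any limit point of the bounded family $y^t$ lies in $D$ and is at least $y$, so it equals $y$. Finally,
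$$\lambda\cdot(y^t-y)=t\,\lambda\cdot(z-y)+\lambda\cdot r^t\ge c\,(t|z-y|+|r^t|)$$
for some $c>0$ independent of $t$. □

In particular, where $X$ is a smooth manifold, every positive vector normal to $X$ supports $D$.

## 3 Target questions and their background

Our first question is whether a linear problem can reproduce the following finite data of (1).

**Definition 3.1.** For a nonempty set $I$ of criteria, let $X_I$ be the set of $y\in X$ that remain efficient when only the criteria in $I$ are used:
$$X_I=\{y\in X\mid \text{no } z\in D \text{ satisfies } z_I\ge y_I,\ z_I\ne y_I\}.$$
The *type* of $y\in X$ is $\{I\mid y\in X_I\}$. The *pattern* of (1) is the set of all types that occur.

Our second question concerns approximation. Two outcome sets $D,D'\subset\mathbb R^p$ are *within $\varepsilon$* if $D\subset D'+\varepsilon e$ and $D'\subset D+\varepsilon e$.

**Definition 3.2.** An outcome set is *$j$-approximable* if, for every $\varepsilon>0$, it is within $\varepsilon$ of a polyhedral outcome set whose frontier has dimension at most $j$.

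We will give an exact answer to the second question for the following class.

**Definition 3.3.** An outcome set $D$ is *regular of dimension $k$* if $D=\operatorname{conv}y(K)-\mathbb R^p_+$, where $K\subset\mathbb R^k$ is compact, $y$ is a $C^\infty$ map from a neighborhood of $K$ to $\mathbb R^p$, and the following hold for each $\lambda\in\Lambda$:

* $\lambda\cdot y$ has a unique maximizer $u(\lambda)$ on $K$, and this point is interior to $K$;
* at $u(\lambda)$, the Hessian of $\lambda\cdot y$ is negative definite and the Jacobian of $y$ has rank $k$.

The map $y$ only parametrizes the frontier, and its components need not be concave. We write
$$H_i(u)=-\tfrac12\nabla^2y_i(u),\qquad Q_\lambda=\sum_i\lambda_iH_i(u(\lambda)),$$
$$E=u(\Lambda),\qquad E^\circ=\{u(\lambda)\mid\lambda\in\Lambda,\ \lambda>0\}.$$
Uniqueness of the maximizers implies that $u(\cdot)$ is continuous and that $y$ maps $E$ homeomorphically onto $X$. By the implicit function theorem, $u(\cdot)$ has rank $k$ at positive weights. Hence $E^\circ$ is open in $\mathbb R^k$ and dense in $E$, and $X$ is a smooth $k$-manifold near each point of $y(E^\circ)$.

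**Definition 3.4.** A regular outcome set is *separable* if, for each $u\in E^\circ$, there are symmetric $k\times k$ matrices $\Gamma_1,\dots,\Gamma_k$ such that
$$A_i:=H_i(u)-\sum_{a=1}^k\frac{\partial y_i}{\partial u_a}(u)\,\Gamma_a\succeq0,\qquad i=1,\dots,p.\tag{2}$$

System (2) says that a change of parameter makes all $p$ criteria concave to second order at the one point $u$. By linear algebra, it is feasible if and only if there are $A_1,\dots,A_p\succeq0$ with
$$\sum_i\mu_iH_i(u)=\sum_i\mu_iA_i\quad\text{for all $\mu\in\mathbb R^p$ normal to $X$ at $y(u)$}.\tag{3}$$
Convexity of $D$ guarantees only that the left side of (3) is positive semidefinite for nonnegative normals $\mu$. The difference is that between the maximal and minimal tensor products of two cones. Our terminology comes from that subject, where Aubrun, Lami, Palazuelos and Plávala [2] proved that the two products of proper cones agree only when one cone is simplicial. We will not need their theorem.

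Earlier work gives little reason to expect a difference between convex and linear frontiers.

* Peleg [13] proved that the set of maximal points of a closed convex set, if nonempty, is contractible. This covers both kinds of problem.
* The arrangement of the sets $X_I$ was studied in [7, 11], mainly for smooth problems in which it is that of the faces of a simplex.
* For nerves of convex covers, general convex sets can always be replaced with polytopes [8, Proposition 4.2].
* The algorithms in [6, 10] produce polyhedral approximations of any prescribed accuracy, but do not control the dimension of the efficient faces.

As far as we know, neither of our two questions has been answered before.

## 4 A pattern with no linear model

Let
$$G(s)=s_1+s_2+s_3+s_4+\tfrac12(s_1s_2+s_3s_4)-\tfrac94,$$
which is strictly increasing in each variable on $[0,1]^4$. With squares and square roots taken componentwise, consider

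$$\left|\begin{array}{ll}\text{“maximize”}&(u,v)\in\mathbb R^4\times\mathbb R^4\\ \text{subject to}&G(u^2)\le0,\quad G(e-v^2)\ge0,\\&u^2+v^2\le e,\quad u\ge0,\quad v\ge0.\end{array}\right.\tag{4}$$

On the unit cube, the Hessians of $G(u^2)$ and $-G(e-v^2)$ consist of $2\times2$ blocks with diagonal entries at least $2$ and off-diagonal entries of absolute value at most $2$. Hence (4) is a convex problem.

If $(u,v)$ is feasible, then $G$ vanishes somewhere on the segment from $u^2$ to $e-v^2$. The frontier is therefore
$$X=\{(\sqrt s,\sqrt{e-s})\mid s\in[0,1]^4,\ G(s)=0\}.$$
It contains the points given by
$$s=(\tfrac12,\tfrac12,\tfrac12,\tfrac12),\ (1,\tfrac16,1,0),\ (1,\tfrac56,0,0),\ (0,0,\tfrac56,1),\ (0,1,\tfrac16,1).\tag{5}$$
Label the criteria $u_i$ and $v_i$ by $i$ and $i'$. Then $X_i$ and $X_{i'}$ are given by $s_i=1$ and $s_i=0$, respectively. The pattern also has the following two properties.

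* **(P1)** $X=X_{\{1,2,3,4\}}$, and $X=X_{\{i,i'\}}$ for each $i$.
* **(P2)** If $J$ is a nonempty proper subset of $\{1,2,3,4\}$, then each point of $X_J$ lies in $X_j$ for some $j\in J$, or in $X_{l'}$ for some $l$. The same holds with primed and unprimed labels exchanged.

To see (P2), take $j\in J$ and $l\notin J$. If $s_j<1$ and $s_l>0$, we can raise $s_j$ and lower $s_l$ while keeping $G(s)=0$.

*For the rest of the argument, suppose that $D$ and $X$ belong to a linear problem with the same pattern as (4).*

By (P1), the projection of $X$ to the coordinates $(i,i')$ is the frontier of a bicriteria linear problem. It is thus the graph $y_{i'}=\varphi_i(y_i)$ of a strictly decreasing, concave, piecewise linear function on an interval. The type of the first point in (5) shows that this interval is not a single point, and we rescale it to $[0,1]$.

We can now identify $X$ with its projection $T\subset[0,1]^4$ to the unprimed coordinates. The sets $X_i$ and $X_{i'}$ are given by $y_i=1$ and $y_i=0$. By (P1), the compact set $T$ is an *antichain*, i.e., no two of its points are comparable. The breakpoints of the functions $\varphi_i$ cut the cube into closed *grid boxes*.

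**Lemma 4.1.** *The intersection of $T$ with any grid box is convex.*

*Proof.* The box selects a linear piece of each $\varphi_i$. This piece gives an inequality valid for $D$, with positive coefficients on $y_i$ and $y_{i'}$. The points of $D$ at which all four inequalities are tight form a convex set. They are supported by the sum of the four weights, which is positive, so they lie in $X$. They are exactly the points of $X$ over the box. □

Let $T^\pm=T\pm\mathbb R^4_+$. These sets are closed, and $T^-\cap T^+=T$.

**Lemma 4.2.** *The cube $[0,1]^4$ is covered by $T^-$ and $T^+$.*

*Proof.* We first show that a boundary point $a$ of $T^-$ in the open cube belongs to $T$. The set $T^-$ is convex, being a projection of $D$. Let $\lambda\ge0$ be a nonzero weight supporting it at $a$, and let $J=\{j\mid\lambda_j>0\}$. Take $t\in T$ with $a\le t$. Then $t_J=a_J$ and $t\in X_J$. If $J$ were proper, (P2) would give $a_j=t_j=1$ or $a_l\le t_l=0$. Both are impossible, so $a=t$. The same argument in the primed coordinates applies to $T^+$.

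Let $\Omega$ be the part of the open cube covered by $T^-\cup T^+$. It is relatively closed, and it is nonempty by the type of the first point in (5). We have just seen that each point of $\Omega\setminus T$ is interior to $\Omega$.

Now let $a\in\Omega\cap T$ and $\|a'-a\|_\infty\le\delta$, with $\delta$ small. The largest $\tau$ with $a'+\tau e\in T^-$ satisfies $|\tau|\le\delta$, because $T$ is an antichain. Hence $a'+\tau e$ is a boundary point of $T^-$ in the open cube. It lies in $T$, and so $a'\in\Omega$.

Thus $\Omega$ is also open, and it is the whole open cube. Taking closures completes the proof. □

**Theorem 4.3.** *No linear problem has the pattern of (4).*

*Proof.* By Lemma 4.2, any segment in the cube from $T^-$ to $T^+$ meets $T$. Fix two coordinates, and let $a,b$ be points of the resulting planar slice of $T$ with $a_1<b_1$. For $a_1\le\tau\le b_1$, the segment from $(\tau,b_2)$ to $(\tau,a_2)$ meets the slice, and it does so only once. So between any two of its points, a slice is the graph of a continuous, strictly decreasing function.

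Write $z=(y_2,y_3)$, $w=(y_1,y_4)$ and $C(w)=\{z\mid(z,w)\in T\}$. The types of the last four points in (5) show that:

* $C(1,0)$ is the graph of a function $c_0$ that decreases from $1$ to $0$ on an interval inside $(0,1)$;
* $C(0,1)$ is the graph of a function $c_1:[0,1]\to(0,1)$.

Hence $c_0-c_1$ passes from positive to negative values. Let $\tau$ be its last zero, and put $z^*=(\tau,c_0(\tau))\in(0,1)^2$. The slice $W=\{w\mid(z^*,w)\in T\}$ is a curve joining $(0,1)$ to $(1,0)$. Let $R$ be the grid rectangle containing $z^*+(\delta,-\delta)$ for all small $\delta>0$.

Take $w\in W$. The point $(z^*-(0,\delta),w)$ is not in $T^+$. For small $\delta'>0$, we therefore have
$$(z^*+(\delta',-\delta),w)\in T^-,\qquad (z^*+(\delta',0),w)\in T^+.$$
So $C(w)\cap R$ contains a point to the right of $z^*$. It is a convex antichain by Lemma 4.1, hence a segment. Let $\sigma(w)$ be its slope.

Suppose that $w,w'\in W$ lie in one grid rectangle $R'$. Both segments then lie in the convex set $T\cap(R\times R')$. If their slopes differed, the direction space of this set would contain the whole $z$-plane, which is impossible for an antichain. Thus $\sigma$ is constant on each member of a finite closed cover of the connected set $W$, and $\sigma(1,0)=\sigma(0,1)$.

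It follows that $c_0=c_1$ immediately to the right of $\tau$. This contradicts the choice of $\tau$. □

**Corollary 4.4.** *For every $p\ge8$, there is a semialgebraic convex problem with $p$ criteria whose pattern is not that of a linear problem. In particular, no homeomorphism from its frontier onto a linear frontier matches all the sets $X_I$.*

*Proof.* Add copies of one criterion to (4). In a linear problem with the resulting pattern, every frontier point would be efficient for the first eight criteria. These criteria alone would then have the pattern of (4). □

The property forced by linearity is that the trade-off between two criteria is independent of the other two. This is the independence condition of additive utility theory [5]. The function $G$ was chosen to violate it, following the standard non-threshold Boolean function $s_1s_2\vee s_3s_4$.

## 5 Necessity of separability

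Throughout this section, $D$ is regular of dimension $k$ and $k$-approximable. Fix $u_0\in E^\circ$. Let $\bar y=y(u_0)$, and let $L$ be the tangent space of $X$ at $\bar y$. Near $\bar y$, the frontier consists of the points $\bar y+t+w(t)$ with $t\in L$, where $w$ is a smooth map into $L^\perp$ satisfying $w(0)=0$ and $w'(0)=0$. The space $L^\perp$ contains a positive vector, since $u_0\in E^\circ$.

**Lemma 5.1.** *Let $M\subset L^\perp$ be a compact convex set of positive vectors, with nonempty interior in $L^\perp$. On some ball about $0\in L$, the map $w$ is a uniform limit of continuous piecewise linear maps $w_n$ such that $\mu\cdot w_n$ is concave for every $\mu\in M$.*

*Proof.* Let $D_n$ be polyhedral outcome sets tending to $D$, with frontiers $X_n$ of dimension at most $k$. For $\mu\in M$ and $t\in L$, put
$$g_n(\mu,t)=\max\{\mu\cdot v\mid v\in L^\perp,\ \bar y+t+v\in D_n\}.\tag{6}$$
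Define $g$ from $D$ in the same way. The feasible sets are nonempty because $L^\perp$ contains a positive vector, and the maxima are attained because $\mu>0$. Each $g_n(\mu,\cdot)$ is concave and piecewise linear. Since $e$ is bounded above by a vector in $L^\perp$, we have $g_n\to g$ uniformly.

For small $t$ and all $\mu\in M$, the vector $\mu-w'(t)^{\mathsf T}\mu$ is positive and normal to $X$ at $\bar y+t+w(t)$. It supports $D$ there by Lemma 2.1. Hence $g(\mu,t)=\mu\cdot w(t)$.

Choose $r>0$ such that $\mu-\beta>0$ whenever $\mu\in M$ and $|\beta|\le r$. For small $\rho$, we have $|g|\le r\rho/4$ on $|t|\le2\rho$. For large $n$, we then have $|g_n|\le r\rho/2$ there. So any supergradient $\beta\in L$ of $g_n(\mu,\cdot)$ at a point with $|t|<\rho$ satisfies $|\beta|\le r$. At such a point, each maximizer in (6) is supported by the positive weight $\mu-\beta$, and gives a point of $X_n$.

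Now we use the dimension. Each face of $X_n$ either projects injectively to $L$ or has a projection of dimension less than $k$. For a dense set of $t$, the fiber of $X_n$ over $t$ is therefore finite. For such $t$ with $|t|<\rho$, the maximizer in (6) is unique and takes finitely many values as $\mu$ varies. The sets of weights giving these values are closed and disjoint. As $M$ is connected, the maximizer does not depend on $\mu$.

Thus $g_n(\cdot,t)$ is linear on $M$ for a dense set of $t$ in the ball $|t|<\rho$, and by continuity for all $t$ in this ball. Write $g_n(\mu,t)=\mu\cdot w_n(t)$. Since $M$ contains a basis of $L^\perp$, the maps $w_n$ have the required properties. □

**Proposition 5.2.** *A regular outcome set of dimension $k$ that is $k$-approximable is separable.*

*Proof.* Consider a wall between two linear pieces of $w_n$, with unit normal $\nu$. By continuity, the derivative of $w_n$ jumps across the wall by $-c\nu^{\mathsf T}$ for some $c\in L^\perp$. Concavity gives $\mu\cdot c\ge0$ for all $\mu\in M$.

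Let $\mathcal C(M)$ be the convex cone generated by the linear maps
$$\mu\mapsto(\mu\cdot c)\,\nu\nu^{\mathsf T},\qquad |\nu|=1,\quad c\in L^\perp\text{ nonnegative on }M.$$
Fix an interior point $\mu_0$ of $M$. The vectors $c$ above satisfy $|c|\le C\,\mu_0\cdot c$ for a constant $C$. The generators with trace one at $\mu_0$ therefore form a compact set, and $\mathcal C(M)$ is closed.

The distributional Hessian of $w_n$ is the sum of its jumps, weighted by surface measure on the walls. For a nonnegative mollifier $\phi$ of small support, the map $\mu\mapsto-\nabla^2((\mu\cdot w_n)*\phi)(0)$ thus belongs to $\mathcal C(M)$. Let $n\to\infty$, and then shrink the support of $\phi$. We find that
$$\Theta:\mu\mapsto-\nabla^2(\mu\cdot w)(0)$$
belongs to $\mathcal C(M)$. By Carathéodory's theorem,
$$\Theta(\mu)=\sum_{j=1}^N(\mu\cdot c_j)\,\nu_j\nu_j^{\mathsf T},\tag{7}$$
with $N$ independent of $M$.

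Let $M$ increase to the set of all positive vectors in $L^\perp$. The $c_j$ remain bounded, because $\sum_j\mu_0\cdot c_j=\operatorname{tr}\Theta(\mu_0)$. In the limit along a subsequence, (7) holds with each $c_j$ nonnegative on $L^\perp\cap\mathbb R^p_+$.

By Farkas' lemma, $\mu\cdot c_j=\sum_i\mu_ic_{ji}$ on $L^\perp$ for some $c_{ji}\ge0$. Hence $\Theta(\mu)=\sum_i\mu_iA_i$ with $A_i=\sum_jc_{ji}\nu_j\nu_j^{\mathsf T}\succeq0$. Pulling these forms back by the Jacobian of $y$ and dividing by two gives (3) at $u_0$. □

## 6 Construction of linear models

To construct a model, we sample the frontier on a fine periodic set and move the sample points by terms of second order. Three ingredients are borrowed:

* small weights to remove unwanted simplices, as in manifold reconstruction [4];
* the decomposition of positive definite matrices into integer rank-one matrices, due to Motzkin and Wasow [12];
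* a dimension count familiar from the reduction theory of quadratic forms [1].

Let $D$ be regular of dimension $k$. We may replace $K$ with any smaller compact neighborhood of $E$. A *site system* consists of:

* a nonempty set $S$ on which $\mathbb Z^k$ acts with finitely many orbits;
* points $z_s\in\mathbb R^k$ satisfying $z_{t+s}=t+z_s$ for $t\in\mathbb Z^k$ and $s\in S$;
* smooth maps $m_s$ from a neighborhood of $K$ to $\mathbb R^p$, depending only on the orbit of $s$.

For $\lambda\in\Lambda$ and $\xi\in\mathbb R^k$, define
$$\Phi_{\lambda,\xi}(s)=(z_s-\xi)^{\mathsf T}Q_\lambda(z_s-\xi)+\lambda\cdot m_s(u(\lambda)).$$
A finite set $\sigma\subset S$ is *dependent* if there is a nonzero vector $(\alpha_s)_{s\in\sigma}$ such that
$$\sum_{s\in\sigma}\alpha_s=0,\qquad\sum_{s\in\sigma}\alpha_s\Phi_{\lambda,\xi}(s)=0\quad\text{for all }\lambda,\xi.$$
This property is invariant under $\mathbb Z^k$.

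**Lemma 6.1.** *Suppose that, for each $\lambda$ and $\xi$, any $j+2$ distinct minimizers of $\Phi_{\lambda,\xi}$ form a dependent set. Then $D$ is $j$-approximable, by models whose frontiers converge to $X$ in the Hausdorff distance.*

*Proof.* For a function $\eta:S\to[0,1]$ to be chosen, put
$$Y_s=y(\varepsilon z_s)-\varepsilon^2m_s(\varepsilon z_s)-\varepsilon^{5/2}\eta_se$$
for the finitely many $s$ with $\varepsilon z_s\in K$. Let $D_\varepsilon=\operatorname{conv}\{Y_s\}-\mathbb R^p_+$.

Write $h(\lambda)=\lambda\cdot y(u(\lambda))$ and $\xi=u(\lambda)/\varepsilon$. By regularity and compactness, $h(\lambda)-\lambda\cdot y(u)$ lies between two fixed positive multiples of $|u-u(\lambda)|^2$ on $\Lambda\times K$. Also, every point of $\mathbb R^k$ is within a bounded distance of some $z_s$. Hence, for small $\varepsilon$, every maximizer $s$ of $\lambda\cdot Y_s$ satisfies $|z_s-\xi|\le R$, where $R$ is independent of $\lambda$, $\varepsilon$ and $\eta$.

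The maximizing points are thus within $O(\varepsilon)$ of $y(u(\lambda))$. This proves the convergence of both the outcome sets and the frontiers. Moreover, uniformly for bounded $|z_s-\xi|$, Taylor's formula gives
$$\varepsilon^{-2}\bigl(h(\lambda)-\lambda\cdot Y_s\bigr)=\Phi_{\lambda,\xi}(s)+\varepsilon^{1/2}\eta_s+O(\varepsilon).\tag{8}$$

Take an integer $\ell>2R$. Modulo $\ell\mathbb Z^k$, there are finitely many dependent sets of $j+2$ sites whose positions have diameter at most $2R$. Fix a vector $\alpha$ for each of them. The sites of any one such set lie in distinct orbits of $\ell\mathbb Z^k$. By avoiding finitely many hyperplanes, we can therefore choose $\eta$ invariant under $\ell\mathbb Z^k$ with $\sum\alpha_s\eta_s\ne0$ for each of these sets.

Suppose that, along a sequence $\varepsilon_n\to0$, some weight $\lambda_n$ has $j+2$ maximizing sites. Translate these sites and $\xi_n$ by elements of $\ell\mathbb Z^k$, and pass to a subsequence. We may then assume that $\lambda_n\to\lambda$, that the translated $\xi_n$ tend to some $\xi$, and that the translated sites form a fixed set $\sigma$.

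Any other fixed site, when translated back, is present in the model for large $n$, because $E$ is interior to $K$. Comparing with it through (8) shows that $\sigma$ consists of minimizers of $\Phi_{\lambda,\xi}$. So $\sigma$ is dependent.

The left side of (8) is constant on $\sigma$. Multiplying by $\alpha_s$ and summing, we obtain
$$0=\varepsilon_n^{1/2}\sum_{s\in\sigma}\alpha_s\eta_s+O(\varepsilon_n),$$
a contradiction. For small $\varepsilon$, every face in the frontier of $D_\varepsilon$ thus has at most $j+1$ vertices. □

We will apply the lemma twice. The matrices $\nu\nu^{\mathsf T}$ with $\nu\in\mathbb Z^k$ generate a dense convex subcone of the positive semidefinite cone. Hence any compact set of positive definite matrices lies in the interior of
$$\mathcal V=\operatorname{cone}\{\nu\nu^{\mathsf T}\mid\nu\in V\}$$
for some finite $V\subset\mathbb Z^k\setminus\{0\}$ containing the unit vectors. An interior point of $\mathcal V$ is a combination of all the generators with positive coefficients. These coefficients can be chosen smoothly, first locally by a linear right inverse and then globally by a partition of unity.

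Let
$$\psi(\tau)=\max_{n\in\mathbb Z}\{(2n+1)\tau-n(n+1)\}$$
be the piecewise linear interpolant of $\tau^2$ at the integers. The function $\psi(\tau)-\tau^2$ is nonnegative and has period one.

**Theorem 6.2.** *A regular outcome set of dimension $k$ is $k$-approximable if and only if it is separable.*

*Proof.* Necessity is Proposition 5.2. Suppose that $D$ is separable.

We first make (2) strict. For small $\delta>0$, replace $y_i$ with $(1-\delta)y_i+(\delta/p)\sum_ly_l$. This amounts to restricting the original weights to $(1-\delta)\Lambda+\delta e/p$. The new outcome set is regular, and its set $E$ lies in the original $E^\circ$. The new outcome set and frontier tend to the original ones as $\delta\to0$.

At a point $u(\lambda)$ with $\lambda>0$, the matrices in (2) satisfy $\sum\lambda_iA_i=Q_\lambda\succ0$. Hence the new matrices $(1-\delta)A_i+(\delta/p)\sum_lA_l$ are positive definite. We may therefore assume that (2) is strictly feasible at every point of $E$.

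A strict solution $\Gamma$ remains strict nearby, and (2) is convex in $\Gamma$. After shrinking $K$, a partition of unity gives smooth positive definite matrices $A_i(u)$ of the form (2) on a compact neighborhood of $K$. Choose $V$ so that
$$A_i(u)=\sum_{\nu\in V}a_{i\nu}(u)\,\nu\nu^{\mathsf T}$$
with smooth positive coefficients.

Let $S$ be the vertex set of the periodic arrangement of hyperplanes $\nu\cdot z\in\mathbb Z$, $\nu\in V$. Put $z_s=s$ and
$$(m_s)_i(u)=\sum_{\nu\in V}a_{i\nu}(u)\bigl(\psi(\nu\cdot s)-(\nu\cdot s)^2\bigr).$$
Since $Q_\lambda=\sum_i\lambda_iA_i(u(\lambda))$, each $\Phi_{\lambda,\xi}$ is the restriction to $S$ of a function
$$\sum_{\nu\in V}a_\nu\,\psi(\nu\cdot z)+\text{an affine function of }z,\qquad a_\nu>0.$$

This function is convex, coercive, and affine on the cells of the arrangement. Its minimum over $S$ is therefore its minimum over $\mathbb R^k$. It is constant on its convex set of minimizers, so every convex summand $\psi(\nu\cdot z)$ is affine on that set. Hence all the functions $\Phi_{\lambda',\xi'}$ are affine there. An affine dependence among $k+2$ minimizers now shows that they are dependent, and Lemma 6.1 applies with $j=k$. □

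When separability fails, the increase in dimension is still bounded independently of the number of criteria.

**Theorem 6.3.** *Every regular outcome set of dimension $k$ is $k(k+1)/2$-approximable.*

*Proof.* Choose $V$ so that all $Q_\lambda$ are interior to $\mathcal V$. With $Z$ ranging over symmetric $k\times k$ matrices, let
$$P=\{(z,Z)\mid\nu^{\mathsf T}Z\nu\ge\psi(\nu\cdot z),\ \nu\in V\}.$$
Over any bounded set of $z$, this convex set is described by finitely many linear inequalities. It is invariant under the affine action of $\mathbb Z^k$ that translates $z$ and preserves $Z-zz^{\mathsf T}$. Its set $S$ of vertices therefore has finitely many orbits.

For $s=(z,Z)\in S$, put $z_s=z$ and $(m_s)_i(u)=\operatorname{tr}\bigl(H_i(u)(Z-zz^{\mathsf T})\bigr)$. Then
$$\Phi_{\lambda,\xi}(z,Z)=\operatorname{tr}(Q_\lambda Z)-2\xi^{\mathsf T}Q_\lambda z+\xi^{\mathsf T}Q_\lambda\xi,$$
which is affine in $(z,Z)$.

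This function is also the sum of $(z-\xi)^{\mathsf T}Q_\lambda(z-\xi)$ and a positive combination of the quantities $\nu^{\mathsf T}(Z-zz^{\mathsf T})\nu$, which are nonnegative on $P$. The matrices $\nu\nu^{\mathsf T}$ span the symmetric matrices, so its sublevel sets in $P$ are bounded. Its minimum on $P$ is thus attained on a face that is a polytope. The vertices of this face are the minimizers in $S$.

Apply the optimality conditions at a relative interior point of the face. They express $Q_\lambda$ as a nonnegative combination of matrices $\nu\nu^{\mathsf T}$ from linear inequalities that are tight on the whole face. Since $Q_\lambda$ has rank $k$, some $k$ of these vectors $\nu$ are linearly independent. The corresponding matrices $\nu\nu^{\mathsf T}$ are independent too.

The face therefore has codimension at least $k$ in a space of dimension $k+k(k+1)/2$. Any $k(k+1)/2+2$ of its vertices are affinely dependent, and Lemma 6.1 applies. □

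In both theorems, the constructed frontiers converge to $X$ in the Hausdorff distance. So the models also give the correct limit for the problem of optimizing over the efficient set [9, 14], in its outcome-space form
$$\left|\begin{array}{ll}\text{maximize}&d\cdot y\\ \text{subject to}&y\in X,\end{array}\right.$$
for every $d\in\mathbb R^p$.

## 7 Dimensions that can always be retained

The next two lemmas do not assume regularity. We use elementary facts about semialgebraic sets from [3]. Note that if a finite set $A\subset X$ is $\varepsilon$-dense in $X$, then $\operatorname{conv}A-\mathbb R^p_+$ is contained in $D$ and is within $\varepsilon$ of it. In particular, every outcome set is $(p-1)$-approximable.

**Lemma 7.1.** *A semialgebraic outcome set with a one-dimensional frontier is $1$-approximable.*

*Proof.* The frontier is a finite union of points and arcs, and it is contractible by Peleg's theorem. Hence any two of its points are joined by a unique arc, and it has finitely many branch points. Let $A$ be a finite $\varepsilon$-dense subset containing all branch points. Take $\lambda>0$, and let $c=\max_{a\in A}\lambda\cdot a$. It suffices to show that the maximizers in $A$ are collinear.

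If $c$ is also the maximum over $D$, they lie in a convex subset of $X$, and we are done. Suppose that it is not.

Each nonempty set $X\cap\{\lambda\cdot y\ge c'\}$ is the set of maximal points of $D\cap\{\lambda\cdot y\ge c'\}$, so it is connected by Peleg's theorem. The nested union $X^+=X\cap\{\lambda\cdot y>c\}$ is therefore connected. By Lemma 2.1, its closure contains every maximizer in $A$. For two maximizers $a,b$, the semialgebraic set $X^+\cup\{a,b\}$ is thus connected, and contains the arc from $a$ to $b$.

If there were three maximizers, none would lie on the arc joining the other two. Their three arcs would then meet at a branch point in $X^+$. This point belongs to $A$, contrary to the definition of $c$. □

**Lemma 7.2.** *A semialgebraic outcome set whose frontier has dimension $p-2$ is $(p-2)$-approximable.*

*Proof.* We claim that $D=\bigcap_i(D+\mathbb Re_i)$, where $e_i$ is the $i$th unit vector.

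Let $a\notin D$. The points at which segments from $a$ to the interior of $D$ cross $\partial D$ form a nonempty relatively open subset of $\partial D$. As $\partial D$ has dimension $p-1$, one of these points lies outside $X$. A weight $\lambda\in\Lambda$ supporting $D$ there has some $\lambda_i=0$, and it strictly separates $a$ from $D$. Hence $a\notin D+\mathbb Re_i$, which proves the claim.

Take a polyhedral outcome set $P$ with $D\subset P\subset D+\varepsilon e$, and put $D'=\bigcap_i(P+\mathbb Re_i)$. By the claim, $D\subset D'\subset D+\varepsilon e$. So $D'$ is a polyhedron with recession cone $-\mathbb R^p_+$, and hence an outcome set. Each of its facets is parallel to a coordinate axis, so none is exposed by a positive weight. □

For the remaining dimensions, we use a frontier built on the regular pentagon.

**Lemma 7.3.** *If $2\le k\le p-3$, there is a semialgebraic outcome set in $\mathbb R^p$ that is regular of dimension $k$ but not separable.*

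*Proof.* Let $\theta_j=2\pi j/5$ and $\beta_j=(\cos\theta_j,\sin\theta_j)$. Writing $\mathbb R^k=\mathbb R^2\times\mathbb R^{k-2}$, define
$$\begin{array}{lll}b_j=(\beta_j,e),&B_j=(6\beta_j\beta_j^{\mathsf T}-I)\oplus I,&j=1,\dots,5,\\ b_{5+l}=(0,-e_l),&B_{5+l}=0,&l=1,\dots,k-2.\end{array}$$
Let the remaining $p-k-3$ pairs be copies of $(b_1,B_1)$. The vectors $b_i$ span $\mathbb R^k$ and have a positive linear dependence, so they also span it affinely. Write $b_\lambda=\sum\lambda_ib_i$ and $B_\lambda=\sum\lambda_iB_i$.

We first show that
$$\lambda\in\Lambda,\quad b_\lambda=0\quad\Longrightarrow\quad B_\lambda\succ0.\tag{9}$$
Merge the weights of the copies into $\lambda_1$. The first five weights have a positive sum, which we rescale to one. Put $\zeta=\sum_{j\le5}\lambda_j\exp(2\mathrm i\theta_j)$. Since $\sum_{j\le5}\lambda_j\beta_j=0$, Fourier inversion gives
$$0\le5\lambda_j=1+2\operatorname{Re}\bigl(\zeta\exp(-2\mathrm i\theta_j)\bigr),\qquad j=1,\dots,5.$$
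Hence $|\zeta|\le1/(2\cos(\pi/5))<2/3$. The eigenvalues of $\sum_{j\le5}\lambda_j\beta_j\beta_j^{\mathsf T}$ are $(1\pm|\zeta|)/2$, and both exceed $1/6$. This proves (9).

For a small $\gamma>0$, define
$$y_i(u)=b_i\cdot u-\gamma\,u^{\mathsf T}B_iu-|u|^4,\qquad i=1,\dots,p.$$
All maximizers of the functions $\lambda\cdot y$, $\lambda\in\Lambda$, lie in the interior of a ball $K$ that is independent of $\gamma\le1$. The Jacobian of $y$ has rank $k$ on $K$, because the differences of its rows are $b_i-b_j+O(\gamma)$.

Let $u_0$ maximize $\lambda\cdot y$, and put $M=\gamma B_\lambda+2|u_0|^2I$. Stationarity gives $b_\lambda=2Mu_0$. We claim that $M\succ0$. This is clear if $2|u_0|^2>\gamma\|B_\lambda\|$. Otherwise $b_\lambda=O(\gamma^{3/2})$, and then $B_\lambda\succ0$ for small $\gamma$, by (9) and compactness of $\Lambda$. The identity
$$\lambda\cdot y(u_0)-\lambda\cdot y(u)=(u-u_0)^{\mathsf T}M(u-u_0)+(|u|^2-|u_0|^2)^2$$
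now shows that the maximizer is unique and nondegenerate.

Thus $D=\operatorname{conv}y(K)-\mathbb R^p_+$ is regular, and it is semialgebraic. By (9), a positive dependence of the $b_i$ has maximizer $0$. Hence $0\in E^\circ$.

Suppose that (2) holds at $u=0$, where $H_i=\gamma B_i$ and $\nabla y_i=b_i$. Add inequalities $6,\dots,k+3$ to inequality $j\le5$. This eliminates $\Gamma_3,\dots,\Gamma_k$. Evaluating the result at $v_j=(-\sin\theta_j,\cos\theta_j,0,\dots,0)$, we get
$$-\gamma-\cos\theta_j\;v_j^{\mathsf T}\Gamma_1v_j-\sin\theta_j\;v_j^{\mathsf T}\Gamma_2v_j\ge0.$$
The last two terms are a fixed cubic form in $(\cos\theta_j,\sin\theta_j)$. Such a form contains only the frequencies one and three, so its sum over the five angles vanishes. Summing gives $-5\gamma\ge0$, a contradiction. □

**Theorem 7.4.** *Let $1\le k\le p-1$. Every semialgebraic outcome set in $\mathbb R^p$ with a $k$-dimensional frontier is $k$-approximable if and only if $k\in\{1,p-2,p-1\}$.*

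*Proof.* The case $k=p-1$ was noted at the start of this section, and Lemmas 7.1 and 7.2 give the other two. For the remaining values, combine Lemma 7.3 with Proposition 5.2. □

**Corollary 7.5.** *Let $D$ be the outcome set of Lemma 7.3. There is $\varepsilon>0$ with the following properties.*

1. *Every linear problem with an outcome set within $\varepsilon$ of $D$ has a frontier of dimension greater than $k$. In particular, that frontier is not homeomorphic to $X$.*
2. *No convex problem (1) in $k$ variables has an outcome set within $\varepsilon$ of $D$.*

*Proof.* Since $D$ is not $k$-approximable, we can choose $\varepsilon$ so that the first assertion holds for $2\varepsilon$. For the second, it suffices to show that any problem (1) in $k$ variables is $k$-approximable.

Take a finite set $A\subset F$. Let $\hat f_i$ be the least concave function on $\operatorname{conv}A$ that agrees with $f_i$ on $A$. The outcome set of $\hat f$ is polyhedral, and it tends to that of $f$ as $A$ becomes dense. Its frontier lies in the piecewise linear image $\hat f(\operatorname{conv}A)$, which has dimension at most $k$. □

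## 8 Future work

In this paper, we have seen that linear problems of arbitrary size can fail to reproduce a convex frontier, both in its pattern and, at high accuracy, in its dimension. For regular frontiers, we have shown that the semidefinite system (2) is the only obstruction to retaining the dimension.

For regular surfaces the answer is complete. The least approximating dimension is two in the separable case and three otherwise. For $k\ge3$ and $p\ge k+3$, we have only placed the worst case for regular frontiers between $k+1$ and $k(k+1)/2$. We also do not know whether eight is the least number of criteria in Corollary 4.4.

Finally, each of our obstructions uses more than the topology of the frontier. One uses the subproblems, and the other uses closeness. It remains open whether every compact semialgebraic convex frontier is homeomorphic to some linear frontier with the same number of criteria when neither requirement is imposed.

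## References

[1] Ash, A., “Small-dimensional classifying spaces for arithmetic subgroups of general linear groups”, *Duke Mathematical Journal* **51** (1984), 459–468.

[2] Aubrun, G., L. Lami, C. Palazuelos and M. Plávala, “Entangleability of cones”, *Geometric and Functional Analysis* **31** (2021), 181–205.

[3] Bochnak, J., M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer (Berlin, 1998).

[4] Cheng, S.-W., T.K. Dey and E.A. Ramos, “Manifold reconstruction from point samples”, *Proceedings of the 16th ACM-SIAM Symposium on Discrete Algorithms* (2005), 1018–1027.

[5] Debreu, G., “Topological methods in cardinal utility theory”, in K.J. Arrow, S. Karlin and P. Suppes (eds.), *Mathematical Methods in the Social Sciences*, Stanford University Press (Stanford, 1960), 16–26.

[6] Ehrgott, M., L. Shao and A. Schöbel, “An approximation algorithm for convex multi-objective programming problems”, *Journal of Global Optimization* **50** (2011), 397–416.

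[7] Hamada, N., K. Hayano, S. Ichiki, Y. Kabata and H. Teramoto, “Topology of Pareto sets of strongly convex problems”, *SIAM Journal on Optimization* **30** (2020), 2659–2686.

[8] Jeffs, R.A. and I. Novik, “Convex union representability and convex codes”, arXiv:1808.03992.

[9] Kuno, T., “Linear optimization over efficient sets”, *RIMS Kôkyûroku* **1676** (2010), 230–238.

[10] Löhne, A., B. Rudloff and F. Ulus, “Primal and dual approximation algorithms for convex vector optimization problems”, *Journal of Global Optimization* **60** (2014), 713–736.

[11] Lovison, A. and F. Pecci, “Hierarchical stratification of Pareto sets”, arXiv:1407.1755.

[12] Motzkin, T.S. and W. Wasow, “On the approximation of linear elliptic differential equations by difference equations with positive coefficients”, *Journal of Mathematics and Physics* **31** (1953), 253–259.

[13] Peleg, B., “Topological properties of the efficient point set”, *Proceedings of the American Mathematical Society* **35** (1972), 531–536.

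[14] Philip, J., “Algorithms for the vector maximization problem”, *Mathematical Programming* **2** (1972), 207–229.

[15] Steuer, R.E., *Multiple Criteria Optimization: Theory, Computation, and Application*, John Wiley (N.Y., 1986).
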